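# Sparse Gaussian Mixture Detection: The Exact Cost of Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how strong a sparse Gaussian mixture with unknown parameters must be to be detected from $n$ samples, each quantized with $M$ levels. For every sequence $M=M_n\ge1$, the critical value of the $\chi^2$ signal-to-noise ratio is asymptotic to $\frac{\log n}{4M}\coth\big(\frac{\log n}{4M}\big)\log\log n$. A histogram test attains this value uniformly over dense, moderately sparse and very sparse mixtures, and no quantizers fixed in advance can lower it. One quantizer common to all samples attains it if and only if $M/\sqrt{\log n}\to\infty$. In the moderately sparse regime we also find the exact tradeoff between $M$ and the two error probabilities.**

***Index Terms*—Adaptive testing, sparse mixtures, quantizer design, decentralized detection, converse bounds**

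## I. Introduction

We want to decide whether a small fraction of $n$ standard Gaussian samples has had its mean shifted, when neither the fraction nor the shift is known. With raw data, the detectable region is classical and several adaptive tests cover it [2]–[4]. Ligo, Moustakides and Veeravalli [1] showed that quantized data suffice. Their main theorem gives an adaptive test that is consistent in the interior of the region, provided that the number of levels $M$ tends to infinity.

In the interior, the signal-to-noise ratio grows like a power of $n$, which hides the cost of quantization. Two questions therefore remain:

1) What is the smallest signal-to-noise ratio that permits adaptive detection with $M$ levels?
2) How do the achievable error probabilities depend on $M$? This is posed as an open problem in [1, Sec. V].

Theorem 2 answers the first question for every $M\geq1$, with the exact constant and a converse over all quantizers. The polynomial margin of [1] becomes $\frac14\log n\log\log n$ with one bit per sample, and $\log\log n$ when $M/\log n\to\infty$. Theorem 3 answers the second question near the moderately sparse boundary. These results let the quantizer vary from sample to sample. Theorem 4 treats a common quantizer, which is the setting of [1]. Earlier work is discussed in Sec. III-A.

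## II. Problem Formulation

The samples are i.i.d., and the hypotheses are
$$\mathsf H_0: X_k\sim\mathcal N(0,1),\qquad \mathsf H_1: X_k\sim(1-\epsilon)\mathcal N(0,1)+\epsilon\mathcal N(\mu,1),\tag{1}$$
with unknown $\epsilon\in(0,1]$ and $\mu>0$. We write $\mathsf P_i,\mathsf E_i$ for probability and expectation under $\mathsf H_i$, and $\mathsf P_{\rm FA},\mathsf P_{\rm MD}$ for the false alarm and miss probabilities. Dependence on $n$ is suppressed, and $c,C$ are positive constants that may change from line to line.

Let $L=\log n$. Let $\phi,\Phi,Q$ be the standard Gaussian density, distribution function and tail. The hazard rate $H=\phi/Q$ is increasing, and
$$x<H(x)\le1+|x|,\qquad Q(|x|)\le e^{-x^2/2}.\tag{2}$$
Define $t$ by $Q(t)=1/n$, so that $t\sim\sqrt{2L}$ and $e^{t^2/2}=\Theta(n/t)$. The likelihood ratio $\ell_\mu(x)=e^{\mu x-\mu^2/2}$ satisfies
$$\ell_\mu(x)^2\phi(x)=e^{\mu^2}\phi(x-2\mu).\tag{3}$$

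**Signal strength.** The *signal-to-noise ratio* is
$$\lambda=n\epsilon^2I(\mu),\qquad I(\mu)=e^{\mu^2}\Phi(t-2\mu)+nQ(t-\mu)^2-1.\tag{4}$$
Here $I(\mu)$ is the $\chi^2$-divergence between the laws of $\min(X,t)$ under $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$. By data processing,
$$(2\Phi(\mu)-1)^2\le I(\mu)\le e^{\mu^2}-1.\tag{5}$$
Let $\mathcal R(z)$ be the set of all $(\epsilon,\mu)$ with $\lambda\ge z$. A test is *consistent on* $\mathcal R(z)$ if $\mathsf P_{\rm FA}+\sup_{\mathcal R(z)}\mathsf P_{\rm MD}\to0$. It is *powerless* there if this sum is at least $1-o(1)$.

**Quantizers.** As in [1], $M$ levels produce $M+1$ outputs. An *$M$-level quantizer* is any measurable map from $\mathbb R$ to $M+1$ symbols, possibly randomized. Its cells need not be intervals. The test sees only the outputs $Y_1,\dots,Y_n$. Quantizers are fixed in advance, and their randomization is independent across samples.

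Our designs use the scale $U=-\log Q(X)$, which is standard exponential under $\mathsf H_0$. Given a window $[u_0,u_1)\subset[0,\infty)$, put $h=(u_1-u_0)/M$ and $J=\lceil h\rceil$. The *staggered design* splits the samples into $J$ equal groups, discarding the remainder. Group $j\in\{0,\dots,J-1\}$ compares $U$ with the levels
$$u_0+(i+j/J)h,\qquad 0\le i<M.$$

**The test.** Let $Q(x_1)=e^{-u_1}$ and $R=\sqrt{\log\log L}$. For each multiple $\nu$ of $1/\log L$ in $[0,t+1]$, define
$$B_\nu=\{x<x_1:|x-\min(2\nu,x_1)|\le R\},\qquad w_k=\mathsf E_0\big[\ell_\nu(X_k)\mathbb 1_{B_\nu}(X_k)\,\big|\,Y_k\big],$$
$$V_\nu=\sum_k\mathsf E_0w_k^2,\qquad S_\nu=V_\nu^{-1/2}\sum_k(w_k-\mathsf E_0w_k).$$
Each $S_\nu$ is an affine function of the histogram counts. For target error exponents $a,b\ge0$, put
$$\Gamma=\big(\sqrt{\log L+2a}+\sqrt{2b}\big)^2,\qquad\tau=\sqrt{\log L+2a}+\Gamma^{1/4}.$$
Call $\nu$ *active* if every possible value of every $w_k$ is at most $\sqrt{V_\nu}/\Gamma$. This does not depend on the data. The test is:
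$$\text{decide }\mathsf H_1\text{ if }S_\nu\ge\tau\text{ for some active }\nu.\tag{6}$$

## III. Main Results

The benchmark for raw data is the following.

**Theorem 1** ([2], [3]). *Let $\epsilon=n^{-\beta}$ and $\mu=\sqrt{2rL}$. Put $r_{\rm crit}(\beta)=\beta-\frac12$ for $\frac12<\beta<\frac34$, and $r_{\rm crit}(\beta)=(1-\sqrt{1-\beta})^2$ for $\frac34\le\beta<1$. Consistent tests exist if $r>r_{\rm crit}(\beta)$ and do not exist if $r<r_{\rm crit}(\beta)$.*

By (2), (4) and (5), $I\sim e^{\mu^2}=n^{2r}$ for $0<r<\frac14$, and $I=n^{1-2(1-\sqrt r)_+^2+o(1)}$ for $r\ge\frac14$. Hence $r>r_{\rm crit}(\beta)$ exactly when $\lambda$ grows like a positive power of $n$.

The cost of quantization is governed by
$$\kappa(h)=\frac h4\coth\frac h4 .$$
This function increases, $\kappa(h)/h$ decreases, and $\max(1,h/4)\le\kappa(h)\le1+h/4$. It arises because every interval $A$ of length $h$ satisfies
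$$\frac{\big(\int_Ae^{-u/2}du\big)^2}{\int_Ae^{-u}du}=4\tanh\frac h4=\frac h{\kappa(h)}.\tag{7}$$

For a function $g\ge0$ of $U$, write $f(u)=g(u)^2e^{-u}$, so that $\mathsf E_0g^2=\int f$. The part of this second moment that survives quantization is
$$\mathcal E(f)=\frac1n\sum_k\mathsf E_0\big(\mathsf E_0[g(U_k)\mid Y_k]\big)^2=\frac1n\sum_k\sum_A\frac{\big(\int_Ae^{-u/2}\sqrt f\,du\big)^2}{\int_Ae^{-u}du},$$
where $A$ runs over the cells of quantizer $k$. The first lemma shows that a fraction $1/\kappa$ survives when $f$ is spread out.

**Lemma 1.** *Let $f$ be unimodal, with $0\le f\le m$ and $f=0$ outside $[u_0,u_1)$.*

*(a) The staggered design on $n'$ samples has $\mathcal E(f)\ge\frac{n'}{n}\big(\int f-6m\big)/\kappa(h)$.*

*(b) Suppose all samples use one interval quantizer, whose cells meeting $\{f>0\}$ have length at most $\bar h$ in $U$. Then $\mathcal E(f)\ge\big(\int f-2m\bar h\big)/\kappa(\bar h)$.*

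The second lemma shows that no quantizer does better on average over $\mu$. For an arbitrary quantizer, let $p_\mu(y)$ be the probability of output $y$ when $X\sim\mathcal N(\mu,1)$. Ignoring outputs of probability zero, put
$$\varrho_y(\mu)=e^{-\mu^2}p_\mu(y)^2/p_0(y).$$

**Lemma 2.** *Let $0<\mu_-<\mu_+$ and $D=2(\mu_+^2-\mu_-^2)$. For every quantizer and every set $\mathcal Y$ of $N\geq1$ of its outputs,*
$$\int_{\mu_-}^{\mu_+}\sum_{y\in\mathcal Y}\varrho_y(\mu)\,4\mu\,d\mu\le\frac D{\kappa(D/N)}\le4N.$$

To cover all $\mu>0$, we reserve two groups of $n_0=\lceil n(\log L)^{-1/8}\rceil$ samples for one-bit *guard tests*. The first decides $\mathsf H_1$ if at least $n_0/2+\sqrt{n_0}(\log L)^{1/8}$ of its samples are positive. The second decides $\mathsf H_1$ if one of its samples exceeds $t$.

**Theorem 2.** *Let $M=M_n\ge1$ be arbitrary, and put*
$$\Lambda=\kappa(L/M)\log L=\frac{\log n}{4M}\coth\Big(\frac{\log n}{4M}\Big)\log\log n .$$

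*(i) Apply the staggered design with window $[0,L-2\log\Lambda)$ to the unreserved samples. Decide $\mathsf H_1$ if either guard test, or test (6) with $a=b=0$, does so. This test is consistent on $\mathcal R((1+\eta)\Lambda)$ for every fixed $\eta>0$.*

*(ii) For every fixed $\eta\in(0,1)$, every test based on any $M$-level quantizers is powerless on $\mathcal R((1-\eta)\Lambda)$.*

Since $\Lambda=O(L\log L)$, part (i) covers the whole interior in Theorem 1 even when $M=1$. Using more than $L^2$ levels changes $\Lambda$ only by a factor $1+o(1)$. For $M\le L^2$, the test needs $O(n\log(M+1))$ comparisons, $O(M+\log n)$ counters and a final computation of polylogarithmic length.

The next result includes the error probabilities and allows partial knowledge of $\mu$.

**Theorem 3.** *Fix $0<r_-<r_+<\frac14$ and $\eta\in(0,1)$. Put $\mu_\pm=\sqrt{2r_\pm L}$ and $D=4(r_+-r_-)L$, and restrict $\mu$ to $[\mu_-,\mu_+]$. Let $M\ge1$ be arbitrary, and let $a,b\to\infty$ with $a,b=n^{o(1)}$. For all large $n$:*

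*(i) Test (6) with a staggered design has $\mathsf P_{\rm FA}\le e^{-a}$, and has $\mathsf P_{\rm MD}\le e^{-b}$ whenever*
$$\lambda\ge(1+\eta)\,\kappa(D/M)\big(\sqrt{\log\log n+2a}+\sqrt{2b}\big)^2 .$$
*If $M/\sqrt L\to\infty$, a common quantizer achieves the same.*

*(ii) No test based on $M$-level quantizers achieves this with $1-\eta$ in place of $1+\eta$.*

For $a=b$ with $a/\log L\to\infty$, the best error exponent is thus $(1+o(1))\lambda/(8\kappa(D/M))$. The oracle exponent found in [6] for raw data and weak signals is $\lambda/8$.

**Theorem 4.** *Suppose all samples must use the same $M$-level quantizer.*

*(i) If $M/\sqrt L\to\infty$, some test is consistent on $\mathcal R((1+\eta)\Lambda)$ for every $\eta>0$. Otherwise there is an $\eta>0$ for which no test is.*

*(ii) Let $M\le\sqrt L$ and $\Lambda'=n^{1/((2M-1)^2+1)}$. Some test is consistent on $\mathcal R(L^3\Lambda')$, and every test is powerless on $\mathcal R(L^{-3}\Lambda')$.*

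Lemmas 1 and 2 and Theorems 2–4 are proved in the Appendix.

### A. Comparison to Related Work

The closest work is [1], which proves consistency at each interior point and gives no converse for quantized data. Theorem 4(ii) recovers that guarantee, since $\Lambda'=n^{o(1)}$ when $M\to\infty$. Its direct part uses the test of [1] with new levels. Theorem 2 needs a different statistic. Both [1] and Higher Criticism [3] examine standardized tail counts one at a time. For fixed $0<r<\frac14$, (10) and (11) below show that each such count has squared mean shift $O(\lambda/\sqrt L)$. This tends to zero when $M\ge L$ and $\lambda=2\Lambda$, where our test is consistent.

For raw data, the $\log\log n$ price of adaptation and the use of a grid of likelihood-type statistics go back to Ingster [4]. Porter and Stewart [5] showed that the generalized likelihood ratio test, and a test based on the empirical moment generating function, have better higher-order power than Higher Criticism. We do not claim the factor $\log\log n$ as new. Our contribution is its exact dependence on quantization, with the matching designs and converses. The truncated second moment method [2] and the change of measure in Lemma 4 are standard. The guard tests are the sign test and the Max test.

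For a *known* pair of distributions, Pensia, Jog and Loh [7] showed that quantization multiplies the sample complexity $n$ by $O(1+\log n/M)$, and that some pairs require this; see also Bhatt et al. [8]. Geometrically spaced levels appear in that work. Our factor has the same order, but here ignorance of $\mu$ matters: for known $r\in(0,\frac14)$, one level at $2\mu$ loses only a factor $\Theta(\sqrt L)$.

Non-identical quantizers are a classical device in decentralized detection [9] and one-bit estimation [10]. Splitting the samples among the component tests of [1] would already reach the interior with one bit, but would not give the sharp threshold. Bounding the average $\chi^2$-divergence that a channel retains is the approach of Acharya, Canonne and Tyagi [11]. Lemma 2 is a bound of this kind with the sharp constant for Gaussian shifts.

## IV. Numerical Values

The following values are evaluations of the asymptotic formulas. We report no simulations, and the $o(1)$ terms in our proofs decay slowly.

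| $M/\log n$ | 1/8 | 1/4 | 1/2 | 1 | 2 |
|---|---|---|---|---|---|
| $\Lambda/\log\log n$ | 2.075 | 1.313 | 1.082 | 1.021 | 1.005 |

Thus $\log n$ levels cost about 2% in signal-to-noise ratio. For a common quantizer with $M=2,4,8$ levels, the optimal exponents of $n$ in Theorem 4(ii) are $\frac1{10},\frac1{50},\frac1{226}$. The guarantee in [1, Theorem 3] for the uniform partition requires exponents approaching $\frac12,\frac14,\frac18$ as $r\downarrow0$.

## V. Conclusions

Quantizing with $M$ levels multiplies the adaptive detection threshold by $\kappa(\log n/M)$. The loss vanishes exactly when $M/\log n\to\infty$, and a common quantizer is optimal exactly when $M/\sqrt{\log n}\to\infty$. Our converses do not cover quantizers chosen with feedback or shared randomness. The analogue of Theorem 3 for very sparse mixtures is also left open.

## Appendix

**Proof of Lemma 1.** (a) Put $\gamma=h/J\le1$. Together, the levels of all groups form the set $\mathcal L=(u_0+\gamma\mathbb Z)\cap[u_0,u_1)$. Let $s,s'$ be independent with density proportional to $e^{-s/2}$ on $[0,h]$, so that $\mathsf Es\le2$. By (7), a cell $[v,v+h)$ contributes
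$$T_v=\frac h{\kappa(h)}\,\mathsf E\sqrt{f(v+s)f(v+s')}$$
to the inner sum in $\mathcal E(f)$. The top cell $[v,\infty)$ of a group contributes at least $(1-e^{-h})T_v\ge T_v-m/\kappa(h)$.

For $z>0$, the set $A_z=\{f>z\}$ is an interval inside the window. At least $(|A_z|-s-s')/\gamma-1$ points $v\in\mathcal L$ have $v,v+s,v+s'\in A_z$. Using $\sqrt{xy}\ge\min(x,y)$ and integrating over $z\in(0,m)$ gives
$$\gamma\sum_{v\in\mathcal L}\sqrt{f(v+s)f(v+s')}\ge\int f-m(s+s'+\gamma).$$
Hence $J^{-1}\sum_vT_v\ge(\int f-5m)/\kappa(h)$. The top cells cost at most a further $m/\kappa(h)$.

(b) By (7), a cell $A$ meeting $\{f>0\}$ contributes at least $|A|\inf_Af/\kappa(\bar h)$. The cells contained in $A_z$ have total length at least $|A_z|-2\bar h$. Integrate over $z\in(0,m)$. ∎

**Proof of Lemma 2.** Let $q(x)$ be the probability of output $y$ on input $x$. Put
$$\Omega(x)=\int_{2\mu_-}^{2\mu_+}z\,\phi(x-z)\,dz,\qquad h_y=\int q\,\Omega\,dx .$$
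Then $\sum_yh_y=\int\Omega=D$. By (3), $e^{-\mu^2/2}p_\mu(y)=\int q(x)\sqrt{\phi(x)\phi(x-2\mu)}\,dx$. Minkowski's integral inequality in $L^2(4\mu\,d\mu)$ therefore gives
$$\int_{\mu_-}^{\mu_+}\varrho_y(\mu)\,4\mu\,d\mu\le\frac{\big(\int q\sqrt{\phi\Omega}\,dx\big)^2}{\int q\phi\,dx}.\tag{8}$$

Let $v(x)=\log(\Omega(x)/\phi(x))$. Differentiating and applying Cauchy–Schwarz,
$$v'(x)=\frac1{\Omega(x)}\int_{2\mu_-}^{2\mu_+}z^2\phi(x-z)\,dz\ge\Omega(x).$$
So the image of the measure $q\,\Omega\,dx$ under $v$ has a density $g$ with $0\le g\le1$ and $\int g=h_y$. The right side of (8) equals $(\int ge^{-v/2})^2/\int ge^{-v}$. This ratio is invariant under translation of $g$, so we may assume that the two integrals are equal. The ratio is then $\int g\psi$, where $\psi(v)=2e^{-v/2}-e^{-v}$.

The function $\psi$ increases from $-\infty$ to $1$ and then decreases to $0$. Some set $A=\{\psi\ge z\}$ is therefore an interval of length $h_y$. Since $(g-\mathbb 1_A)(\psi-z)\le0$,
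$$\int g\psi\le\int_A\psi\le\frac{(\int_Ae^{-v/2})^2}{\int_Ae^{-v}}=4\tanh\frac{h_y}4,$$
where we used $2\alpha-\beta\le\alpha^2/\beta$ and (7). By concavity, the sum over $\mathcal Y$ is at most $4N\tanh(D/(4N))=D/\kappa(D/N)$. ∎

To analyze test (6), identify $x$ with $u=-\log Q(x)$ and put
$$F_\mu(u)=\ell_\mu(x)^2e^{-u}=e^{\mu^2}\phi(x-2\mu)/H(x).$$
The derivative of $\log F_\mu$ in $u$ is $2\mu/H(x)-1$. So $F_\mu$ is unimodal, with its mode where $H(x)=2\mu$. Using also $Q(t-\mu)\ge\ell_\mu(t)/n$, we obtain
$$\sup F_\mu\le e^{\mu^2}/\mu,\qquad F_\mu(L)\le nQ(t-\mu)^2.\tag{9}$$

**Lemma 3.** *Test (6) has $\mathsf P_{\rm FA}=o(e^{-a})$. Now let $\bar\kappa\ge1$ and $u_1\le L-2\log(\bar\kappa\Gamma)$. Consider a sequence of alternatives with $\mu\le t$ and $\lambda\ge(1+\eta)\bar\kappa\Gamma$. Let $\nu$ be the grid point nearest to $\mu$, and let $f=F_\mu\mathbb 1_{B_\nu}$. If*
$$\mathcal E(f)\ge(1-o(1))I/\bar\kappa,\qquad\sup f=o(I),\qquad I/\bar\kappa\to\infty,$$
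*then $\mathsf P_{\rm MD}=o(e^{-b})$.*

*Proof.* For active $\nu$, the variables $W_k=w_k/\sqrt{V_\nu}$ lie in $[0,1/\Gamma]$, and $\sum\mathsf E_0W_k^2=1$. We have $e^x-1-x\le x^2e^x/2$ for $x\ge0$, and $\tau\le2\sqrt\Gamma$. Hence
$$\log\mathsf E_0e^{\tau S_\nu}\le\tfrac12\tau^2e^{\tau/\Gamma}\le\tfrac12\tau^2+4\tau .$$
Since $\tau^2\ge\log L+2a+\tau\Gamma^{1/4}$,
$$\mathsf P_0(S_\nu\ge\tau)\le L^{-1/2}e^{-a}\exp\{-\tau(\Gamma^{1/4}/2-4)\}.$$
There are $O(\sqrt L\log L)$ grid points and $\tau\ge\sqrt{\log L}$, so the union bound proves the first claim.

On $B_\nu$, the ratio $\ell_\mu/\ell_\nu$ varies by a factor at most $e^{2R/\log L}\to1$. Rescaling $g=\ell_\nu\mathbb 1_{B_\nu}$ does not change $W_k$, so we may assume
$$(1-o(1))\ell_\mu\mathbb 1_{B_\nu}\le g\le\ell_\mu\mathbb 1_{B_\nu}.$$
Then $V_\nu\ge(1-o(1))nI/\bar\kappa$. Also $w_k^2\le e^{u_1}\sup f=o(V_\nu/\Gamma^2)$, so $\nu$ is active.

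We have $\mathsf E_0w_k\le1$, and the mean of $w_k$ under $\mathcal N(\mu,1)$ is $\mathsf E_0[\ell_\mu w_k]\ge\mathsf E_0[gw_k]=\mathsf E_0w_k^2$. Take $s=\sqrt{2b}+\Gamma^{1/4}$. The bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$, with $W_k^2\le W_k/\Gamma$ in the signal component, gives
$$\log\mathsf E_1e^{-sS_\nu}\le\frac{s^2}2-sd,\qquad d=\epsilon\sqrt{V_\nu}\Big(1-\frac s{2\Gamma}-\frac n{V_\nu}\Big).$$
For large $n$, $d\ge(1-o(1))\sqrt{(1+\eta)\Gamma}\ge\tau+s$. Therefore $\mathsf P_1(S_\nu<\tau)\le e^{-s^2/2}=o(e^{-b})$. ∎

For the converses, let $\varrho(\mu)$ be the average over the $n$ quantizers of $\sum_y\varrho_y(\mu)$. Jensen's inequality gives $\varrho\le1$.

**Lemma 4.** *Let $\mu_\pm$ and $\eta$ be as in Theorem 3, and let $\frac12\le\bar\kappa\le L$. Suppose $\varrho\le1/\bar\kappa$ on a subset of $[\mu_-,\mu_+]$ of Lebesgue measure at least $c\sqrt L$. Consider the alternatives with $\mu\in[\mu_-,\mu_+]$ and $\lambda=(1-\eta)\bar\kappa\Gamma$.*

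*(a) If $a=b=0$, every test is powerless on them.*

*(b) If $a,b$ are as in Theorem 3, every test with $\mathsf P_{\rm FA}\le e^{-a}$ has $\sup\mathsf P_{\rm MD}>e^{-b}$ for large $n$.*

*Proof.* Choose $K\ge c\sqrt L/\log L$ points $\mu_i$ of the subset, pairwise at least $\log L$ apart. Let $\epsilon_i$ be the corresponding proportions, so that $n\epsilon_i^2e^{\mu_i^2}\sim\lambda$. Put
$$\xi_{ik}=\epsilon_i\big(\mathsf E_0[\ell_{\mu_i}(X_k)\mid Y_k]-1\big).$$
For large $n$, $\xi_{ik}\ge-\frac12$ and $\sum_k\mathsf E_0\xi_{ik}^2\le v:=(1-\eta/2)\Gamma$. Fix $p\in(0,1]$ with $(2+p)r_+<\frac12$. By Jensen's inequality,
$$\sum_k\mathsf E_0|\xi_{ik}|^{2+p}\le Cn\epsilon_i^{2+p}e^{(2+p)(1+p)\mu_i^2/2}\le C\lambda^{1+p/2}n^{p((2+p)r_+-1/2)}\to0 .$$

Let $\mathsf P_i^\theta$ be the law of the outputs under $(\theta\epsilon_i,\mu_i)$. Its likelihood ratio is $Z_i^\theta=\prod_k(1+\theta\xi_{ik})$. Write $l(x)=\log\frac{1+\theta x}{1+\theta'x}$. Uniformly in $x\ge-\frac12$ and $\theta,\theta'\in[0,1]$,
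$$(1+\theta x)l(x)=(\theta-\theta')x+\tfrac12(\theta-\theta')^2x^2+O(|x|^{2+p}),$$
$$(1+\theta x)l(x)^2=(\theta-\theta')^2x^2+O(|x|^{2+p}).$$
This is Taylor's theorem for $x\le1$, and all terms are $O(x^2)$ for $x>1$. Thus, under $\mathsf P_i^\theta$, the variable $\log(Z_i^\theta/Z_i^{\theta'})$ has mean at most $\frac12(\theta-\theta')^2v+o(1)$ and variance at most $(\theta-\theta')^2v+o(1)$, uniformly in $i$.

Set $A=\log L+2a$, $\theta=\sqrt{A/\Gamma}$ and $T=e^{(1-\eta/4)A/2}$. Chebyshev's inequality with $\theta'=0$ gives $\mathsf P_i^\theta(Z_i^\theta>T)\to0$. Hence
$$\tilde Z=K^{-1}\sum_iZ_i^\theta\,\mathbb 1_{\{Z_i^\theta\le T\}}$$
has $\mathsf E_0\tilde Z\to1$.

The $L^q(\mathsf P_0)$ norm of $\ell_\mu$ is $e^{(q-1)\mu^2/2}$, and conditional expectation does not increase it. Hölder's inequality with exponents $1+\mu_j/\mu_i$ and $1+\mu_i/\mu_j$ gives $\mathsf E_0\xi_{ik}\xi_{jk}\le\epsilon_i\epsilon_je^{\mu_i\mu_j}$. For $i\ne j$, since $\theta^2\lambda\le LA$,
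$$\mathsf E_0Z_i^\theta Z_j^\theta\le\exp\{2LA\,e^{-(\log L)^2/2}\}=e^{o(1+a)}.$$
Consequently
$$e^{-a}\,\mathsf E_0(\tilde Z-1)^2\le e^{-a}\big(T/K+e^{o(1+a)}-1+o(1)\big)\to0 .$$
For a test $\delta$ with $\mathsf P_{\rm FA}\le e^{-a}$, Cauchy–Schwarz now yields
$$K^{-1}\sum_i\mathsf P_i^\theta(\delta=1)\le\mathsf E_0[\delta\tilde Z]+o(1)\le\mathsf P_{\rm FA}+o(1).$$
In case (a), $\theta=1$ and this is the claim.

In case (b), some sequence of indices $i$ has $\mathsf P_i^\theta(\delta=0)\to1$. Since $(1-\theta)^2\Gamma=2b$, Chebyshev's inequality with $\theta'=1$ shows that $Z_i^\theta/Z_i^1\le e^{(1-\eta/4)b}$ with $\mathsf P_i^\theta$-probability tending to one. Therefore $\mathsf P_i^1(\delta=0)\ge(1-o(1))e^{-(1-\eta/4)b}>e^{-b}$. ∎

**Proof of Theorem 2(i).** The false alarm probability vanishes by Lemma 3, Chebyshev's inequality and $n_0/n\to0$. Put $\bar\kappa=\kappa(L/M)$ and $\omega=\bar\kappa\sqrt{\log L}$. Take any sequence of alternatives in $\mathcal R((1+\eta)\Lambda)$, so that $\lambda/\omega\ge\sqrt{\log L}$. By passing to subsequences, we may assume that one of the cases below holds for all $n$.

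*Case 1: $e^{\mu^2}\le\omega$.* We have $(\Phi(\mu)-\frac12)^2\ge c(1-e^{-\mu^2})\ge cI/\omega$. The mean of the first guard count thus exceeds $n_0/2$ by at least $c\sqrt{n_0}(\log L)^{3/16}$. Its variance is at most $n_0/4$, so $\mathsf P_{\rm MD}\to0$.

*Case 2: $nQ(t-\mu)^2\ge I/\omega$.* Then $n\epsilon Q(t-\mu)\ge(\log L)^{1/4}$. The second guard misses with probability at most $\exp\{-(\log L)^{1/8}\}$.

*Case 3: neither holds.* Put $G=\int_0^LF_\mu=e^{\mu^2}\Phi(t-2\mu)$. Since $G\le\ell_\mu(t)\le n$, we have $I\le2n$. Hence $\mu\le t$, because otherwise $nQ(t-\mu)^2\ge n/4$ and Case 2 applies. There are two subcases.

- *(3a) $2\mu\ge H(t)$.* Then $F_\mu$ increases on $[0,L]$, so it is at most $I/\omega$ there by (9). Also $I\ge nQ(t/2)^2-1=n^{1/2+o(1)}$.
- *(3b) $2\mu<H(t)$.* Then $G\ge\Phi(-1)e^{\mu^2}$, so $I\ge ce^{\mu^2}>c\omega$. By (9), $\sup F_\mu=O(I/\mu)$, with $\mu\to\infty$. On $[u_1,L]$ we have $F_\mu\le e^{\mu^2}/x_1=O(I/\sqrt L)$.

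In both subcases $I/\bar\kappa\to\infty$, $G\sim I$ by (4), and $\sup_{[0,L]}F_\mu=o(I)$. Since $L-u_1=2\log\Lambda=o(\min(\omega,\sqrt L))$, we also have $\int_0^{u_1}F_\mu\sim I$.

Let $f$ be as in Lemma 3. By (3), the ratio $\int f/\int_0^{u_1}F_\mu$ is the probability that $X\in B_\nu$ given $X<x_1$, for $X\sim\mathcal N(2\mu,1)$. It is at least $1-4Q(R-1)$. Indeed, if $2\mu\le x_1$, the conditioning event has probability at least $\frac12$. If $2\mu>x_1$, use that $Q(z+R-1)/Q(z)$ decreases in $z$.

Thus $\int f\sim I$. Since $n'\sim n$ and $h\le L/M$, Lemma 1(a) gives $\mathcal E(f)\ge(1-o(1))I/\bar\kappa$. Lemma 3 completes the proof. ∎

**Proof of Theorem 3(i).** Use the window $[4r_-L-L^{2/3},\,4r_+L+L^{2/3})$ and $\bar\kappa=\kappa(D/M)\sim\kappa(h)$. The condition on $u_1$ in Lemma 3 holds because $\bar\kappa\Gamma=n^{o(1)}$.

For $|x-2\mu|\le R+1$ we have $u=2\mu^2+O(R\sqrt L)$, which lies in the window. So $f$ vanishes outside the window. Uniformly in $\mu$, we have $\int f\sim e^{\mu^2}\sim I$, $\sup f=O(I/\sqrt L)$ and $I/\bar\kappa\to\infty$. Apply Lemmas 1(a) and 3.

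If $M/\sqrt L\to\infty$, space the levels equally over the closed window. Then $\bar h=o(\sqrt L)$ and Lemma 1(b) applies instead. ∎

**Proof of Theorems 2(ii) and 3(ii).** We claim that the mean of $\varrho$ under the probability measure $4\mu\,d\mu/D$ on $[\mu_-,\mu_+]$ is at most $(1+o(1))/\kappa(D/M)$. If $M>L^2$, this follows from $\varrho\le1$. Otherwise, the most likely null output of each quantizer has $\varrho_y\le(M+1)n^{-2r_-}=o(1/L)$, and Lemma 2 applies to the at most $M$ other outputs.

By Markov's inequality, $\varrho\le(1+\eta)/\kappa(D/M)$ on a set of probability at least $\eta/3$. This set has Lebesgue measure at least $c\sqrt L$. Apply Lemma 4 with $\bar\kappa=\kappa(D/M)/(1+\eta)$ and with $\eta^2$ in place of $\eta$. Part (b) gives Theorem 3(ii). Part (a) shows that all tests are powerless at $\lambda=(1-\eta)\kappa(D/M)\log L$.

Finally, $\kappa(D/M)\ge(D/L)\kappa(L/M)$, and $D/L$ can be chosen arbitrarily close to $1$. Since $\eta$ is arbitrary, Theorem 2(ii) follows. ∎

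The proof of Theorem 4 needs bounds on a single output. By the Neyman–Pearson lemma, $p_0(y)\le Q(z)$ implies $p_\mu(y)\le Q(z-\mu)$. For all real $z$ and all $\mu>0$,
$$\frac{Q(z-\mu)^2}{Q(z)}\le C(1+\mu)\,e^{\mu^2}e^{-(\max(z,\mu)-2\mu)^2/2}.\tag{10}$$
For $z\ge2\mu$, Cauchy–Schwarz and (3) bound the left side by $e^{\mu^2}Q(z-2\mu)$. For $\mu\le z<2\mu$, use (2). For $z<\mu$, bound the left side by $1/Q(\mu)$. Equations (2) and (3) also give
$$\frac{Q(z-\mu)^2}{Q(z)}\le\frac{12}\mu e^{\mu^2}\phi(z-2\mu)\qquad\text{if }\mu\ge2\text{ and }|z-2\mu|\le\mu/2.\tag{11}$$

**Proof of Theorem 4(i).** *Sufficiency.* Put $\sigma=(\sqrt L/M)^{1/2}\to0$. On the scale of $X$, place levels at $t$ and at the multiples of $\sigma$ in $[0,t]$. This uses $o(M)$ levels and supports both guard tests. Space the remaining levels equally in $U$ over $[0,L]$.

Repeat the proof of Theorem 2(i) with Lemma 1(b). Since $\bar h\le(1+o(1))L/M$, we need only check that $\bar h\sup f=o(I)$. In (3a), this product is $O(\bar\kappa I/\omega)=o(I)$. In (3b), $\mu^2>\log\omega\ge R^2/2$. The cells meeting $B_\nu$ therefore have length at most $\log2+\sigma H(2\mu+R+2)=o(\mu)$, while $\sup f=O(I/\mu)$.

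*Necessity.* Work along a subsequence on which $M\le C_0\sqrt L$, so that $\kappa(L/M)\sim L/(4M)$. Fix a small $\alpha>0$, and suppose that a test is consistent with $\eta=\alpha^2$. Lemma 4(a), with $\bar\kappa=\kappa(L/M)/(1-2\eta)$ and arbitrary $r_\pm$, forces
$$\varrho(\mu)\ge(1-2\alpha^2-o(1))\,4M/L\tag{12}$$
on $[0,\sqrt{L/2}]$, outside a set of measure $o(\sqrt L)$.

Put $z_y=Q^{-1}(p_0(y))$. Call $y$ *low* if $z_y\in[\alpha\sqrt L,5\alpha\sqrt L]$, and let $N$ be the number of low outputs. The most likely null output is not low. On $[4\alpha\sqrt L,\sqrt{L/2}]$, that output and all low outputs have $\varrho_y\le n^{-c}$ by (10). Lemma 2 and (12) give
$$4(M-N)+o(1)\ge4M(1-2\alpha^2-o(1))(1-32\alpha^2).$$
Hence $N\le35\alpha^2M$ for large $n$.

Let $\Delta=1/(70\alpha C_0)$. Remove from $[\alpha\sqrt L,2\alpha\sqrt L]$ every $\mu$ with $|2\mu-z_y|<\Delta$ for some low $y$. The remaining set $E$ has measure at least $\alpha\sqrt L-N\Delta\ge\alpha\sqrt L/2$. For $\mu\in E$, outputs with $|z_y-2\mu|>\mu/2$ contribute at most $n^{-c}$ by (10), and all other outputs are low. Equations (12) and (11) now yield
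$$(1-2\alpha^2-o(1))\,8\alpha^2M\le\int_E\varrho(\mu)\,4\mu\,d\mu\le48NQ(\Delta)+o(1)\le1680\,\alpha^2MQ(\Delta)+o(1).$$
This is false for small $\alpha$, because $\Delta\to\infty$ as $\alpha\to0$. ∎

**Proof of Theorem 4(ii).** Put $s=t/\sqrt{(2M-1)^2+1}$. For large $n$ we have $s\ge\frac12$, $t\le2Ms$ and $cL^{-1/4}\Lambda'\le e^{s^2/2}\le\Lambda'$.

*Direct part.* Use the levels $z_i=(2i-1)s$, $1\le i\le M$. Decide $\mathsf H_1$ if, for some $i$, more than $nQ(z_i)+\sqrt{LnQ(z_i)}$ samples exceed $z_i$. Chebyshev's inequality gives $\mathsf P_{\rm FA}\le M/L\to0$.

Let $d_i=\sqrt n\,\epsilon\,(Q(z_i-\mu)-Q(z_i))/\sqrt{Q(z_i)}$ and $d=\max_id_i$. We claim that $d^2\ge c\lambda e^{-s^2/2}/L$. Since $H$ increases, $Q(z)/Q(z-\mu)\le1/(2\Phi(\mu))$ for $z\ge0$. Hence $Q(z_i-\mu)-Q(z_i)\ge c\min(\mu,1)Q(z_i-\mu)$.

If $2\mu\le t$, some $z_i$ lies within $s$ of $2\mu$. By (2), $Q(z_i-\mu)^2/Q(z_i)\ge ce^{\mu^2-s^2/2}/L$, while $I\le\min(\mu^2,1)e^{\mu^2}$ by (5).

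If $2\mu>t$, then (2) gives $e^{\mu^2}\Phi(t-2\mu)\le CH(t)F_\mu(L)$, so $I\le CtnQ(t-\mu)^2$ by (9). Also $Q(z_M-\mu)\ge Q(t-\mu)$ and $1/Q(z_M)\ge e^{(t^2-s^2)/2}\ge cne^{-s^2/2}/t$. The claim follows in both cases.

Thus $d\ge cL$ on $\mathcal R(L^3\Lambda')$. Since $nQ(z_i)\ge1$, the variance of count $i$ under $\mathsf H_1$ is at most $(1+d_i)nQ(z_i)$. Hence $\mathsf P_{\rm MD}\le(1+d)/(d-\sqrt L)^2\to0$.

*Converse.* Label the most likely null output $0$. For each other output, define $z_y\in[0,t]$ by $Q(z_y)=\max(p_0(y),1/n)$. We first find $\mu$ with $I(\mu)\ge c/L$ and
$$\max_{y\ne0}\frac{Q(z_y-\mu)^2}{Q(z_y)}\le CLe^{-s^2/2}I(\mu).\tag{13}$$

If all $z_y\le(2M-1)s$, take $\mu=t$. Then $I\ge n/4-1$ and $1/Q(z_y)\le Cne^{-s^2/2}$.

Otherwise at most $M-1$ of the $z_y$ lie in $[0,(2M-1)s]$. One of the $M$ points $x\in\{0,2s,\dots,(2M-2)s\}$ is then at distance at least $s$ from every $z_y$. If $x>0$, take $\mu=x/2\in[s,t/2]$, for which $I\ge ce^{\mu^2}$ by (4) and (5). If $x=0$, take $\mu=1/t$, for which $I\ge c/L$ by (5). In both cases (10) gives (13).

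Choose $\epsilon$ so that $\lambda=L^{-3}\Lambda'$; then $\epsilon\to0$. Put $\Delta_y=p_\mu(y)-p_0(y)$, so that $|\Delta_y|\le Q(z_y-\mu)$ for $y\neq0$. By (13),
$$\zeta:=n\epsilon^2\max_{y\ne0}\Delta_y^2/Q(z_y)=O(L^{-7/4}).$$
Output $y$ contributes at most $\min(\epsilon^2\Delta_y^2/p_0(y),\,\epsilon|\Delta_y|)$ to the squared Hellinger distance between the two laws of $Y_1$. For $y\ne0$, this is at most $\sqrt\zeta/n$.

For $y=0$, we have $p_0(0)\ge1/(M+1)$, and Cauchy–Schwarz gives $\Delta_0^2\le2\sum_{y\ne0}\Delta_y^2/Q(z_y)$. Its contribution is therefore at most $4M^2\zeta/n$.

The squared Hellinger distance between the joint laws is thus at most $M\sqrt\zeta+4M^2\zeta\to0$. So their total variation distance vanishes, and every test is powerless. ∎
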